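# SHARP CONDITIONS FOR BAYESIAN DOMINANCE OF THE MLE OF A BOUNDED LOCATION PARAMETER

Claude

*Autonomous unpublished manuscript*

Let $X=\theta+Z$, where $Z$ has a known, positive, symmetric and unimodal density and $|\theta|\le m$. We study when, under squared error loss, every Bayes estimator with respect to a prior on $[-m,m]$ symmetric about 0 dominates the maximum likelihood estimator $\delta_{\rm mle}$. Let $m_0$ be the positive root of $E[\min(Z^2,4m^2)]=2m^2$. (i) For logconcave densities, and for Student densities with $\nu\ge1$ degrees of freedom, this happens if and only if $m\le m_0$. For these models we also find, for every $m$, the largest excess risk of such a Bayes estimator over $\delta_{\rm mle}$. (ii) With no shape assumption beyond symmetry and unimodality, it happens whenever $\Pr(|Z|\le m)\le 3/8$, and the constant $3/8$ is best possible. (iii) In the same generality, it happens for $m\le m_0/\sqrt2$ and fails for $m>m_0$. Scale mixtures of Laplace densities show that the equivalence in (i) does not extend to all unimodal densities.

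*Key words and phrases:* Bayes estimator, dominance, logconcave densities, maximum likelihood estimator, restricted parameter space, squared error loss, Student models, symmetric unimodal densities.

## 1. Introduction

Suppose that $X=\theta+Z$ is observed, that the error $Z$ has a known symmetric and unimodal density $e^{-h}$, and that $\theta\in[-m,m]$ is to be estimated under squared error loss. The maximum likelihood estimator $\delta_{\rm mle}$ is the projection of $X$ onto the interval. For short intervals it can be so poor that every Bayes estimator with a symmetric prior dominates it. We call this *universal dominance*, and we ask for which $m$ it occurs.

Improvements on $\delta_{\rm mle}$ go back to Moors (1981, 1985) and to Casella and Strawderman (1981). Universal dominance was found by Marchand and Perron (2001) for normal models; in dimension one their sufficient condition is $m\le0.4837\sigma$. Marchand, Ouassou, Payandeh and Perron (2008), cited below as MOPP, established it in the following cases:

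- (i) $h$ is convex, $h'$ is concave on $(0,2m)$, $mh'(m)\le1/2$ and $\Pr(Z\le 2m)\le5/6$ (their Corollary 3(a));
- (ii) $Z$ is Student with $\nu\ge1$ degrees of freedom and scale $\sigma$, and $m\le\sigma/\sqrt{\nu+2}$ (their Example 3);
- (iii) $h$ is concave on $(0,\infty)$ and $m\le1/(2h'(0+))$ (their Theorem 5).

These conditions are only sufficient, and each is tied to a shape of $h$. In related work, Marchand and Perron (2005, 2009) treated the boundary uniform prior for non-normal errors, and Fourdrinier and Marchand (2010) treated multivariate normal models. Dou and van Eeden (2009) showed that, in the normal case, the single estimator $\delta\equiv0$ dominates $\delta_{\rm mle}$ for $m$ up to about $0.5204\sigma$.

This paper has three main contributions. Throughout, the density is positive, symmetric and unimodal, and $m_0$ is the positive root of $E[Z^2\wedge4m^2]=2m^2$.

First, for all logconcave densities and all Student densities with $\nu\ge1$, we prove that for every $m>0$
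$$\sup_{\pi}\ \sup_{|\theta|\le m}\{R(\theta,\delta_\pi)-R(\theta,\delta_{\rm mle})\}=m^2-\tfrac12E[Z^2\wedge4m^2],$$
where $R$ denotes risk and $\pi$ ranges over symmetric priors. In these models universal dominance holds if and only if $m\le m_0$ (Theorem 2). This removes the assumption on $h'$ from (i) and replaces the cutoffs in (i) and (ii) by the exact one.

Second, without any further shape assumption, universal dominance holds whenever $\Pr(|Z|\le m)\le3/8$. No larger constant works (Theorem 3(b)).

Third, in the same generality, universal dominance holds for $m\le m_0/\sqrt2$ and fails for $m>m_0$ (Theorem 3(c)). The factor $1/\sqrt2$ cannot be raised above $8/9$ (Example 3); we do not determine its best value.

The arguments of Marchand and Perron (2001) and MOPP compare conditional risks, and so require an improvement on $\{|X|\le m\}$ and on $\{|X|>m\}$ separately. We use their representation of Bayes estimators, but we compare unconditional risks, through one inequality that holds for all symmetric unimodal densities (Theorem 1). That inequality also recovers all the universal Bayesian dominance results of MOPP (Remarks 2 and 3). It does not replace their results for particular priors, which can apply when $m>m_0$.

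Section 2 collects definitions and risk formulas. Section 3 gives the general inequality, and Section 4 applies it to Bayes estimators. The longer proofs are in the Appendix.

## 2. Definitions and technical lemmas

We observe $X=\theta+Z$ with $\theta\in[-m,m]$, where $Z$ has Lebesgue density
$$f(z)=e^{-h(z)},\qquad h:\mathbb R\to\mathbb R\ \text{ even and nondecreasing on }[0,\infty).\tag{2.1}$$
The risk of $\delta$ is $R(\theta,\delta)=E_\theta(\delta(X)-\theta)^2$. The estimator $\delta_{\rm mle}(x)=(|x|\wedge m)\operatorname{sgn}(x)$ maximizes the likelihood, uniquely so if $h$ is strictly increasing on $[0,\infty)$. All estimators considered are odd, so their risks are even in $\theta$. We write $y_+=\max(y,0)$.

**Definition 1.** For $t\ge 0$, $m>0$, and an odd estimator $\delta$, set
$$
\begin{aligned}
P(t)&=\Pr(|Z|\le t),\\
\Gamma(m)&=\int_0^2tP(mt)\,dt,\\
\rho(u,x)&=\frac{f(x-u)-f(x+u)}{f(x-u)+f(x+u)}=\tanh\Big(\frac{h(x+u)-h(x-u)}2\Big),\\
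\delta_{BU}(x)&=m\rho(m,x),\\
\Delta(\delta)&=\int_0^\infty\delta(x)\{\delta(x)-\delta_{BU}(x)\}_+\{f(x-m)+f(x+m)\}\,dx .
\end{aligned}
$$

Here $\delta_{BU}$ is the Bayes estimator for the uniform prior on $\{-m,m\}$. The function $P$ is continuous, strictly increasing and concave, with $P(0)=0$.

**Lemma 1.** *For models in (2.1):*

(a) $\Gamma(m)=2-E[Z^2\wedge4m^2]/(2m^2)$;

(b) *$\Gamma$ is continuous and strictly increasing from 0 to 2, so that $\Gamma(m)=1$ has a unique root $m_0$;*

(c) $\Gamma(m)\le2P(4m/3)$.

**Proof.** Part (a) follows from
$$\tfrac12E[Z^2\wedge c^2]=\int_0^ct\{1-P(t)\}\,dt,\qquad c\ge0.\tag{2.2}$$
Part (b) follows from the properties of $P$ and dominated convergence. Part (c) is Jensen's inequality for the density $t/2$ on $(0,2)$, whose mean is $4/3$. ∎

**Lemma 2.** *For models in (2.1), $\theta\in[0,m]$ and bounded odd $\delta$:*

(a) $\displaystyle R(\theta,\delta)=\theta^2+\int_0^\infty\big[\delta(x)^2\{f(x-\theta)+f(x+\theta)\}-2\theta\delta(x)\{f(x-\theta)-f(x+\theta)\}\big]dx$;

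(b) $\displaystyle R(\theta,\delta_{\rm mle})=m^2+\theta^2-\int_0^{m-\theta}tP(t)\,dt-\int_0^{m+\theta}tP(t)\,dt$;

(c) *for the estimator $\delta\equiv0$, we have $R(m,0)-R(m,\delta_{\rm mle})=m^2\{\Gamma(m)-1\}$.*

**Proof.** For (a), expand the square and combine the contributions of $x$ and $-x$. For (b), note that $\delta_{\rm mle}(X)-\theta$ is the projection of $Z$ onto $[-m-\theta,m-\theta]$. Its second moment is therefore $\frac12E[Z^2\wedge(m-\theta)^2]+\frac12E[Z^2\wedge(m+\theta)^2]$, and (2.2) applies. Part (c) is (b) at $\theta=m$. ∎

Dividing $X$, $\theta$ and $\delta$ by $m$ preserves (2.1). It divides the risks and $\Delta$ by $m^2$ and replaces $P(t)$ by $P(mt)$. We may therefore take $m=1$ in proofs.

## 3. General dominance results

Lemma 2(c) gives the excess risk of the zero estimator at the boundary. The next result shows that an odd estimator with values in $[0,m]$ on $(0,\infty)$ can have a larger excess risk only if it exceeds $\delta_{BU}$ somewhere.

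**Theorem 1.** *For models in (2.1), let $m>0$ and let $\delta$ be odd with $0\le\delta(x)\le m$ for $x>0$. Then*
$$R(\theta,\delta)-R(\theta,\delta_{\rm mle})\le m^2\{\Gamma(m)-1\}+\Delta(\delta)\quad\text{for all }\theta\in[-m,m],\tag{3.1}$$
*and the inequality is strict for $|\theta|<m$. In particular, $\delta$ dominates $\delta_{\rm mle}$ whenever $\Delta(\delta)\le m^2\{1-\Gamma(m)\}$.*

**Proof.** See the Appendix.

**Corollary 1.** *For models in (2.1), let $\mathcal D$ be the class of odd estimators with $0\le\delta\le\delta_{BU}$ on $(0,\infty)$. Then*
$$\max_{\delta\in\mathcal D}\ \max_{|\theta|\le m}\{R(\theta,\delta)-R(\theta,\delta_{\rm mle})\}=m^2\{\Gamma(m)-1\}.$$
*Every member of $\mathcal D$ dominates $\delta_{\rm mle}$ if and only if $m\le m_0$.*

**Proof.** We have $\Delta=0$ on $\mathcal D$, and $0\in\mathcal D$. Apply Theorem 1, Lemma 2(c) and Lemma 1(b). ∎

**Remark 1.** Members of $\mathcal D$ need not be monotone, and need not satisfy $|\delta|\le|\delta_{\rm mle}|$. The dominance results of MOPP require the second property, and several of them also require the first.

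## 4. Bayesian dominance results

Let $\pi$ be a probability measure on $[-m,m]$ that is symmetric about 0, and let $\mu$ be the law of $|\theta|$ under $\pi$. The Bayes estimator is the odd function
$$\delta_\pi(x)=\frac{\int u\{f(x-u)-f(x+u)\}\,d\mu(u)}{\int\{f(x-u)+f(x+u)\}\,d\mu(u)}.\tag{4.1}$$
It is a weighted average of the values $u\rho(u,x)$, $0\le u\le m$, as in Lemma 3(c) of MOPP. An important role is played by the condition
$$u\rho(u,x)\le m\rho(m,x)\quad\text{for all }u,x\in(0,m).\tag{4.2}$$

**Lemma 3.** *For models in (2.1) and symmetric priors $\pi$:*

(a) *$0\le\delta_\pi(x)\le m$ for $x>0$, and $\delta_\pi(x)\le\delta_{BU}(x)$ for $x\ge m$;*

(b) *if (4.2) holds, then $\delta_\pi\in\mathcal D$;*

(c) *(4.2) holds if $h$ is convex on $[0,2m]$, and it holds for all $m$ if $f$ is a Student density with $\nu\ge1$;*

(d) $\Delta(\delta_\pi)\le\frac18m^2\{3P(m/3)-P(m)\}$;

(e) $\Delta(\delta_\pi)\le m^2\{\Gamma(\sqrt2\,m)-\Gamma(m)\}$.

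**Proof.** (a, b) For $u,x\ge0$ we have $0\le\rho(u,x)\le1$. Since $h$ is nondecreasing on $[0,\infty)$, the function $\rho(\cdot,x)$ is nondecreasing on $[0,x]$. Both parts now follow from (4.1).

(c) Let $0<x<m$. If $h$ is convex on $[0,2m]$, then $h(u+x)-h(u-x)$ is nondecreasing in $u\in[x,m]$. Hence $\rho(\cdot,x)$ is nondecreasing on all of $[0,m]$, which gives (4.2). This monotonicity is Lemma 1(a) of MOPP, who attribute it to Marchand and Perron (2009).

For a Student density with scale $\sigma$, we have $\rho(u,x)=\varphi(s(u))$, where
$$s(u)=\frac{2ux}{\nu\sigma^2+u^2+x^2},\qquad\varphi(s)=\tanh(k\operatorname{artanh}s),\qquad k=\frac{\nu+1}2\ge1 .$$
The function $\varphi$ is increasing and $\varphi(0)=0$. It is concave on $[0,1)$, because $\varphi(s)\ge s$ and $\varphi''=2\varphi'(s-k\varphi)/(1-s^2)$. If $s(u)\le s(m)$, then (4.2) is immediate. Otherwise $\varphi(s(u))/s(u)\le\varphi(s(m))/s(m)$. Multiplying this by $us(u)\le ms(m)$ gives (4.2).

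(d, e) See the Appendix. ∎

**Theorem 2.** *For models in (2.1), let $m>0$ and suppose that (4.2) holds. This covers all $m$ when $f$ is logconcave or Student with $\nu\ge1$. Then, with $\pi$ ranging over symmetric priors on $[-m,m]$,*
$$\max_\pi\ \max_{|\theta|\le m}\{R(\theta,\delta_\pi)-R(\theta,\delta_{\rm mle})\}=m^2-\tfrac12E[Z^2\wedge4m^2].$$
*Every $\delta_\pi$ dominates $\delta_{\rm mle}$ if and only if $m\le m_0$.*

**Proof.** By Lemma 3(b), every $\delta_\pi$ belongs to $\mathcal D$. The point mass at 0 gives $\delta_\pi\equiv0$. The result follows from Corollary 1, Lemma 2(c) and Lemma 1(a). ∎

The failure for $m>m_0$ is not confined to the degenerate prior. Any prior on $[-\eta,\eta]$, $\eta<m$, has $R(m,\delta_\pi)\ge(m-\eta)^2$, and this exceeds $R(m,\delta_{\rm mle})$ for small $\eta$.

**Example 1 (Logconcave densities).** Theorem 2 needs no condition on $h'$. It covers, for instance, all densities proportional to $e^{-|z|^\beta}$ with $\beta\ge1$, whereas $h'$ is concave only for $\beta\le2$. By Lemma 1(c), $m_0$ is at least $3/4$ of the upper quartile of $Z$. So, for logconcave errors, universal dominance holds whenever the length of the parameter interval is at most three quarters of the interquartile range.

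**Example 2 (Student densities).** A Student error can be written as $\sigma N/\sqrt W$, where $N$ is standard normal and $W$ is independent of $N$ with $EW=1$. By Jensen's inequality, its function $P$ lies below that of $\sigma N$. Hence $m_0$ is at least its normal value, about $0.520\sigma$, for every $\nu$. In contrast, the earlier cutoff $\sigma/\sqrt{\nu+2}$ tends to 0 as $\nu\to\infty$.

Table 1 lists numerical roots of $\Gamma(m)=1$. The normal value is the constant obtained by Dou and van Eeden (2009) for the zero estimator.

**Table 1.** Cutoffs for universal dominance, at unit scale.

| Density $f(z)\propto$ | Sufficient cutoff of MOPP | Exact cutoff $m_0$ |
|---|---|---|
| Normal, $e^{-z^2/2}$ | 0.4837 | 0.520 |
| Laplace, $e^{-\lvert z\rvert}$ | 0.5 | 0.546 |
| Logistic, $e^z/(1+e^z)^2$ | 0.8047 | 0.853 |
| Hyperbolic secant, $\operatorname{sech}z$ | 0.6585 | 0.688 |
| Cauchy, $1/(1+z^2)$ | 0.5774 | 0.805 |

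**Remark 2.** Condition (i) of the Introduction always forces $m<m_0$, so the improvement is strict for every model to which it applies. Indeed, by Lemma 2(a),
$$m^2\{1-\Gamma(m)\}=\int_0^mx\{x-2\delta_{BU}(x)\}\{f(x-m)+f(x+m)\}\,dx+m^2\{3\Pr(Z>2m)-\tfrac12\}.$$
Under (i), the last term is nonnegative. The integral is positive, because concavity of $h'$ gives $\delta_{BU}(x)\le m\tanh(xh'(m))<x/2$ on $(0,m)$.

We now drop condition (4.2).

**Theorem 3.** *For every model in (2.1), the following hold.*

(a) *If $\Gamma(m)+\frac18\{3P(m/3)-P(m)\}\le1$, then every Bayes estimator with a symmetric prior dominates $\delta_{\rm mle}$.*

(b) *The same conclusion holds if $\Pr(|Z|\le m)\le3/8$. The constant $3/8$ cannot be increased, even among logconcave densities with $h$ strictly increasing on $[0,\infty)$.*

(c) *The same conclusion holds if $m\le m_0/\sqrt2$, and it fails if $m>m_0$.*

**Proof.** (a) Combine Theorem 1 with Lemma 3(a, d).

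(b) Concavity of $P$ gives $P(m)\ge\frac23P(4m/3)+\frac13P(m/3)$. By Lemma 1(c),
$$\Gamma(m)\le3P(m)-P(m/3)=\tfrac83P(m)-\tfrac13\{3P(m/3)-P(m)\}.$$
The expression in braces is nonnegative, again by concavity. So the condition in (a) holds when $P(m)\le3/8$.

For sharpness, let $p>3/8$ and fix $m$ with $3/8<m<\min(p,1/2)$. Take $f(z)\propto e^{-|z|^\beta}$. As $\beta\to\infty$, $P(t)\to t\wedge1$, so that $P(m)\to m<p$ and $\Gamma(m)\to8m/3>1$. For large $\beta$ we thus have $P(m)<p$, while the Bayes estimator $\delta_\pi\equiv0$ is worse than $\delta_{\rm mle}$ at $\theta=m$ by Lemma 2(c).

(c) By Lemma 3(e), the right side of (3.1) is at most $m^2\{\Gamma(\sqrt2\,m)-1\}$. This is nonpositive for $m\le m_0/\sqrt2$. The failure for $m>m_0$ follows from Lemma 2(c). ∎

**Remark 3.** MOPP derive cases (ii) and (iii) of the Introduction from their Corollary 3(b). Its hypothesis is that $2m\rho(u,x)\le x\wedge m$ for all $u\in[0,m]$ and $x>0$. Theorem 1 contains this result too. Under that hypothesis, both $\delta_\pi$ and $\delta_{BU}$ are at most $\delta_{\rm mle}/2$ on $(0,\infty)$. By Lemma 2,
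$$0\le\Delta(\delta_\pi)\le\frac14\int_0^\infty\delta_{\rm mle}(x)\{\delta_{\rm mle}(x)-2\delta_{BU}(x)\}\{f(x-m)+f(x+m)\}\,dx=\frac{m^2}4\{1-\Gamma(m)\}.$$
Hence $\Gamma(m)\le1$, and the dominance condition of Theorem 1 is met.

**Example 3 (Scale mixtures of Laplace densities).** For every $\kappa>8/9$ there are a mixture of two Laplace densities, a value $m\le\kappa m_0$, and a symmetric prior whose Bayes estimator does not dominate $\delta_{\rm mle}$. The construction is in the Appendix. Thus Theorem 2 is false if (4.2) is simply deleted, and the best constant in Theorem 3(c) lies between $1/\sqrt2$ and $8/9$.

## Appendix

We use two standard facts about a nonnegative nonincreasing function $f$ on $[0,\infty)$. The first is Chebyshev's inequality: $\int_0^1wf\ge\int_0^1w\int_0^1f$ for nonincreasing $w$. The second is the layer representation $f=\int_0^\infty\mathbf 1_{\{f>y\}}\,dy$, in which each level set is an interval starting at 0.

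**Proof of Theorem 1.** Take $m=1$ and $\theta\in[0,1]$, and put $\varepsilon=1-\theta$. For $x>0$ write
$$d=\delta(x),\quad a=f(x-\theta),\quad b=f(x+\theta),\quad A=f(x-1),\quad B=f(x+1).$$
Then $0\le d\le1$, $a\ge b\ge B$ and $A\ge B$. Define
$$U=d^2(a+b)-2\theta d(a-b),\qquad V=d^2(A+B)-d(A-B),$$
so that $\Delta(\delta)=\int_0^\infty V_+\,dx$. By Lemma 2,
$$R(\theta,\delta)-R(\theta,\delta_{\rm mle})=\Gamma(1)-1+\int_0^\infty U\,dx-K,$$
where
$$K=\int_{1+\theta}^2tP(t)\,dt-\int_0^{1-\theta}tP(t)\,dt.$$
If $\theta=1$, then $K=0$ and $U\le V$, so (3.1) holds. It remains to prove that
$$\int_0^\infty U\,dx<K+\Delta(\delta)\quad\text{for }0\le\theta<1.\tag{A.1}$$

*Step 1: a pointwise bound.* Direct expansion gives the identities
$$U=V+d(1-d)(A-a)+(1-2\theta)d(a-b)+d(1+d)(b-B),$$
$$U=d(d-2\theta)(a-b)+2d^2b.\tag{A.2}$$
Bound each term using $0\le d\le1$, and write $2b=2(b-B)+2B$ in the second identity. Taking the better of the two bounds,
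$$U\le V_++(1-2\theta)_+(a-b)+2(b-B)+\min\{2B,\tfrac14(A-a)_+\}.\tag{A.3}$$
We have $\int_0^\infty(a-b)\,dx=P(\theta)$ and $\int_0^\infty2(b-B)\,dx=P(1)-P(\theta)$. So the second and third terms of (A.3) integrate to
$$N=P(1)-(2\theta\wedge1)P(\theta).$$
We shall also use that $P(\theta)\ge\theta P(1)$, and that $A>a$ is possible only for $x>1-\varepsilon/2$.

*Step 2: the case $0\le\theta\le2/3$.* Bound the minimum in (A.3) by $2B$ on $(1-\varepsilon/2,4/3)$, and by $(A-a)/4$ on $[4/3,\infty)$. This gives
$$\int_0^\infty U\,dx\le\Delta(\delta)+N+\{P(7/3)-P(2-\varepsilon/2)\}+\frac14\int_{1/3}^{1/3+\varepsilon}f(s)\,ds.\tag{A.4}$$
Since $2\theta\wedge1\ge3\theta/2$, we have $N\le(1-\frac32\theta^2)P(1)$. Next,
$$K=(1-\theta^2)P(1)+\int_0^\varepsilon t\{P(1)-P(t)\}\,dt+\int_{1+\theta}^2t\{P(t)-P(1)\}\,dt.$$
By Fubini's theorem, the first integral equals $\int_0^1(s\wedge\varepsilon)^2f(s)\,ds$. Therefore $K-N\ge I_1+I_2$, where
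$$I_1=\int_0^1\{\theta^2+(s\wedge\varepsilon)^2\}f(s)\,ds,\qquad I_2=\int_{1+\theta}^2t\{P(t)-P(1)\}\,dt.$$
We show that $I_1$ exceeds the last term of (A.4), and that $I_2$ is at least the term in braces.

The function $w(s)=\theta^2+(s\wedge\varepsilon)^2-s^2$ is nonincreasing on $[0,1]$, with integral $2\theta^3/3\ge0$. Chebyshev's inequality gives $I_1\ge\int_0^1s^2f(s)\,ds$. Moreover,
$$\int_0^1s^2f(s)\,ds-\frac14\int_{1/3}^{4/3}f(s)\,ds\ge\frac{f(1)}{12}>0.\tag{A.5}$$
To see this, replace $f$ by $\mathbf 1_{[0,L]}$. The left side is clearly nonnegative for $L\le1/3$. It equals $(2L-1)^2(L+1)/12$ for $1/3\le L\le1$, and it is at least $1/12$ for $L\ge1$. The layer representation yields (A.5), and hence $I_1>\frac14\int_{1/3}^{1/3+\varepsilon}f(s)\,ds$.

For $I_2$, let $\lambda=\frac34\{P(7/3)-P(1)\}$. Concavity gives $P(t)\ge P(1)+\lambda(t-1)$ on $[1,7/3]$. Consequently
$$I_2\ge\lambda\Big(\frac56-\frac{\theta^2}2-\frac{\theta^3}3\Big),\qquad P(7/3)-P(2-\varepsilon/2)\le\lambda\Big(\frac56-\frac\theta2\Big).$$
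For $\theta\le2/3$ we have $\theta^2/2+\theta^3/3\le13\theta/27\le\theta/2$. Thus $I_2\ge P(7/3)-P(2-\varepsilon/2)$, and (A.1) follows from (A.4).

*Step 3: the case $2/3<\theta<1$.* Put $f_1=f(3/2)$, $f_2=f(11/6)$ and $\Lambda=7f_1+8f_2$. We claim that
$$U\le V_++2(b-B)+\tfrac14(A\wedge\Lambda-a\wedge\Lambda)_+.\tag{A.6}$$
If $A\le a$, this follows from (A.3). Suppose that $A>a$. Then $x>5/6$, so $b\le f_1$ and $B\le f_2$. There are two possibilities.

- If $a\ge7b$, then (A.2) gives $U\le d\{2b-(a-b)/3\}\le0$, and (A.6) holds.
- If $a<7b$, then $\Lambda-a\ge8B$. Hence $A\wedge\Lambda-a\wedge\Lambda\ge\min(A-a,8B)$, and (A.6) follows from (A.3).

The function $f\wedge\Lambda$ is even and unimodal, so
$$\int_0^\infty(A\wedge\Lambda-a\wedge\Lambda)_+\,dx=\int_{-\varepsilon/2}^{\varepsilon/2}(f(s)\wedge\Lambda)\,ds\le\Lambda\varepsilon.$$
Also $P(1)-P(\theta)\le\varepsilon P(1)$. Integrating (A.6) therefore gives
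$$\int_0^\infty U\,dx\le\Delta(\delta)+\varepsilon\{P(1)+\tfrac74f_1+2f_2\}.\tag{A.7}$$
On the other hand,
$$K=\int_\theta^1\{(1+s)P(1+s)-(1-s)P(1-s)\}\,ds\ge\int_\theta^12sP(1+s)\,ds.$$
The last integrand is increasing, so its average over $[\theta,1]$ is at least its average over $[2/3,1]$. Splitting the latter interval at $5/6$, we get
$$K/\varepsilon\ge\tfrac34P(5/3)+\tfrac{11}{12}P(11/6).$$
Monotonicity of $f$ gives
$$P(1)\ge2f_1,\quad P(3/2)\ge P(1)+f_1,\quad P(5/3)\ge P(3/2)+\tfrac13f_2,\quad P(11/6)\ge P(3/2)+\tfrac23f_2.$$
Since $f_1\ge f_2>0$, it follows that
$$K/\varepsilon-P(1)\ge3f_1+\tfrac{31}{36}f_2\ge\tfrac74f_1+\tfrac{19}9f_2>\tfrac74f_1+2f_2.$$
Together with (A.7), this proves (A.1). ∎

**Proof of parts (d) and (e) of Lemma 3.** Take $m=1$ and keep the notation $d,A,B,V$, with $d=\delta_\pi(x)$. By part (a), $\Delta(\delta_\pi)=\int_0^1V_+\,dx$. Note that
$$V=d\{2dB-(1-d)(A-B)\}.$$
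Rearranging (4.1) gives
$$2d\int f(x+u)\,d\mu(u)=\int(u-d)\{f(x-u)-f(x+u)\}\,d\mu(u).$$
Since $f(x-u)\ge f(x+u)\ge B$, we deduce
$$2dB\le\int(u-d)_+\{f(x-u)-B\}\,d\mu(u).\tag{A.8}$$

For (d), use $(u-d)_+\le1-d$ in (A.8) to obtain
$$V\le d(1-d)\int\{f(x-u)-A\}\,d\mu(u)\le\frac14\int\{f(x-u)-f(x-1)\}_+\,d\mu(u).$$
For fixed $u\in[0,1)$, the difference $f(x-u)-f(x-1)$ is nonnegative for $x<(1+u)/2$ and nonpositive for larger $x$. Hence
$$\int_0^1\{f(x-u)-f(x-1)\}_+\,dx=\tfrac12\Big\{P(u)+2P\Big(\frac{1-u}2\Big)-P(1)\Big\}\le\tfrac12\{3P(1/3)-P(1)\},$$
where the inequality uses concavity of $P$. For $u=1$ the integral vanishes. Integrating with respect to $\mu$ proves (d).

For (e), start from $V_+\le2d^2B$. If $d>x$, then (A.8) and the inequality $(d-x)(u-d)_+\le(u-x)_+^2/4$ give
$$2(d^2-x^2)B\le2(d-x)\cdot2dB\le\frac12\int(u-x)_+^2f(u-x)\,d\mu(u).$$
The outer inequality is trivial if $d\le x$. Integrating over $x\in(0,1)$ and using $2x^2\le(1+x)^2/2$, we find
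$$\Delta(\delta_\pi)\le\int_0^12x^2f(1+x)\,dx+\frac12\int_0^1t^2f(t)\,dt\le\frac12\int_0^2t^2f(t)\,dt.$$
Finally, by Lemma 1(a),
$$\Gamma(\sqrt2)-\Gamma(1)=\tfrac12E\big[(Z^2\wedge4)-(\tfrac12Z^2\wedge4)\big]\ge\tfrac14E\big[Z^2\mathbf 1_{\{|Z|\le2\}}\big]=\frac12\int_0^2t^2f(t)\,dt.$$
This proves (e). ∎

**Construction for Example 3.** Take $m=1$. Choose $r$ with $\max(1,1/\kappa)<r<9/8$, and then $c\in(0,1)$ with $c^3>8(r-1)$. Write $\ell_k(z)=\frac k2e^{-k|z|}$. For small $k>0$ and large $n$, let
$$f=\alpha\ell_n+(1-\alpha)\ell_k,\qquad\text{where }\ \frac1{1-\alpha}=\int_0^2te^{-rkt}\,dt=2-\tfrac83rk+O(k^2).$$
Thus $\alpha\to1/2$ as $k\to0$. Let $\pi$ put mass $1-\sqrt k$ at 0 and spread mass $\sqrt k$ uniformly over $[-c,c]$. We first let $n\to\infty$ with $k$ fixed. All order symbols refer to $k\to0$ afterwards.

For each $s>0$, we have $2-\Gamma(s)\to(1-\alpha)\int_0^2te^{-skt}\,dt$. This limit is strictly decreasing in $s$ and equals 1 at $s=r$, so $m_0\to r$. Taking $s=1$ gives
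$$\lim_{n\to\infty}R(1,\delta_{\rm mle})=1+\tfrac43(r-1)k+o(k).\tag{A.9}$$

For $x\notin\{0,\pm c\}$, the estimator $\delta_\pi(x)$ converges to a limit $\delta^*(x)$. If $0<|x|<c$, then
$$\delta^*(x)=\frac{\alpha\sqrt k\,x/(2c)+(1-\alpha)\int u\,\ell_k(x-u)\,d\pi(u)}{\alpha\sqrt k/(2c)+(1-\alpha)\int\ell_k(x-u)\,d\pi(u)}=x+O(\sqrt k),$$
uniformly in $x$.

If $|x|>c$, then $\delta^*(x)$ is the Bayes estimator for the error density $\ell_k$, and the convergence is uniform near $x=1$. The ratios $\ell_k(x\pm u)/\ell_k(x)$ lie in $[e^{-k},e^k]$ for $0\le u\le1$, and $\pi$ has mass $\sqrt k$ away from 0. So (4.1) gives $\delta^*(x)=O(k^{3/2})$ uniformly on $|x|>c$.

By bounded convergence,
$$
\begin{aligned}
\lim_{n\to\infty}R(1,\delta_\pi)&=\alpha\{\delta^*(1)-1\}^2+(1-\alpha)\int\{\delta^*(x)-1\}^2\ell_k(x-1)\,dx\\
&=1+\frac k4\int_{-c}^c(x^2-2x)\,dx+o(k)=1+\frac{c^3}6k+o(k).
\end{aligned}
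$$
Since $c^3>8(r-1)$, this exceeds (A.9) for small $k$. Fix such a $k$. For large $n$ we then have $R(1,\delta_\pi)>R(1,\delta_{\rm mle})$, although $m=1<\kappa m_0$. ∎

## References

Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean, *Annals of Statistics*, **9**, 870–878.

Dou, Y. and van Eeden, C. (2009). Comparisons of the performances of estimators of a bounded normal mean under squared-error loss, *REVSTAT*, **7**, 203–226.

Fourdrinier, D. and Marchand, É. (2010). On Bayes estimators with uniform priors on spheres and their comparative performance with maximum likelihood estimators for estimating bounded multivariate normal means, *Journal of Multivariate Analysis*, **101**, 1390–1399.

Marchand, É., Ouassou, I., Payandeh, A. T. and Perron, F. (2008). On the estimation of a restricted location parameter for symmetric distributions, *Journal of the Japan Statistical Society*, **38**, 293–309.

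Marchand, É. and Perron, F. (2001). Improving on the MLE of a bounded normal mean, *Annals of Statistics*, **29**, 1078–1093.

Marchand, É. and Perron, F. (2005). Improving on the MLE of a bounded mean for spherical distributions, *Journal of Multivariate Analysis*, **92**, 227–238.

Marchand, É. and Perron, F. (2009). Estimating a bounded parameter for symmetric distributions, *Annals of the Institute of Statistical Mathematics*, **61**, 215–234.

Moors, J. J. A. (1981). Inadmissibility of linearly invariant estimators in truncated parameter spaces, *Journal of the American Statistical Association*, **76**, 910–915.

Moors, J. J. A. (1985). *Estimation in Truncated Parameter Spaces*, Ph.D. thesis, Tilburg University.
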